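# Counting Markov Equivalent DAGs in $O(1.2^k n)$ Arithmetic Operations for Clique Size $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting and sampling the directed acyclic graphs (DAGs) in a Markov equivalence class reduce to the same tasks for the moral acyclic orientations of a connected chordal graph. For a graph with $n$ vertices and largest clique size $k$, Talvitie and Koivisto gave a counting algorithm that takes $O(k!\,2^k k^2 n)$ unit-cost arithmetic operations. We lower this bound to $O(1.2^k n)$. The base comes from a factorization of the disjointness matrix due to Ye; without that result we obtain $O(2^{k/2}k^3n)$. After one run, a uniform sample takes an expected number of operations linear in the graph size. We also compute the exact count in $3^k n\,(k+\log n)^{O(1)}$ bit operations. Finally, we show that the base is governed by the orthogonal vectors problem: counting the orientations with each possible source vertex, modulo a given integer, admits exactly the same bases as counting the orthogonal partners of each vector in a list.

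## 1 Introduction

Observational data typically determine a causal DAG only up to *Markov equivalence*. The size of the equivalence class measures the remaining uncertainty, and random members of the class are used for estimating causal effects and designing experiments. Both counting and sampling reduce to the *moral acyclic orientations (MAOs)* of an *undirected connected chordal graph (UCCG)* (Andersson, Madigan, and Perlman 1997; Gillispie and Perlman 2002).

Two lines of algorithms have emerged. The first branches on how the orientation begins. He, Jia, and Yu (2015) branched on the source vertex, and Talvitie and Koivisto (2019) showed that memoization then gives $O(2^nn^4)$ operations.[^1] Wienöbst, Bannach, and Liśkiewicz (2021; 2023) branched on a maximal clique instead. Their *Clique-Picking* algorithm takes $O(n^4)$ operations, and Liu, He, and Guo (2025) accelerated it by sharing work between the branches. These algorithms form a separate product of subproblem counts for every maximal clique, so they are not linear in $n$ even when all cliques are small.

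The second line aims at linear dependence on $n$. Talvitie and Koivisto (2019, Thm. 5) tabulated the linear orders of each bag of a tree decomposition and obtained $O(k!\,2^kk^2n)$ operations, where $k$ is the size of the largest clique. To our knowledge, this has remained the best published bound that is linear in $n$.

Here we replace the factor $k!\,2^kk^2$ by $1.2^k$. The resulting bound is subquadratic in $n$ for cliques of size up to $3.8\log_2 n$. Section 2 fixes the terminology. In Section 3 we assemble the clique tree in decreasing order of separator size, keeping one number per node and edge. This already gives $O(n^2)$ operations, and it isolates a single expensive step: summing weights over supersets. In Section 4 we reduce that step to instances on $k$ elements and apply a sparse matrix factorization of Ye (2026b), which proves the main result. Section 5 gives a sampler, and Section 6 a bit complexity bound that is near-linear in $n$. Section 7 relates the base to orthogonal vectors, and Section 8 lists open questions.

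[^1]: As in Talvitie and Koivisto (2019), an *operation* is an ordinary RAM instruction or an addition, subtraction, or multiplication of $O(n\log n)$-bit integers. The $O(n^2)$ bound and the sampler also use comparisons and bitwise operations on such integers, and the sampler draws uniform random integers, each at unit cost. The $O(1.2^kn)$ bound needs none of these extras. Sections 6 and 7 count bit operations.

## 2 Preliminaries

### Moral Acyclic Orientations

An acyclic orientation of a graph is *moral* if the parents $\mathrm{pa}(v)$ of each vertex $v$ form a clique. The size of a Markov equivalence class is the product of the numbers of MAOs of the undirected components of its essential graph, and these components are UCCGs. We therefore study the following problem.

**#MAO**
*Input:* A UCCG $\mathcal C=(V,E)$ with $n$ vertices and largest clique size $k$.
*Output:* The number $\mu(\mathcal C)$ of MAOs of $\mathcal C$.

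Morality has an immediate consequence, which we call the *path rule*: if the first edge of an induced path points forward in a MAO, then so do all its edges.

### Clique Trees

A *clique tree* $\mathcal T$ of $\mathcal C$ has one *node* $x$ for each maximal clique $B_x$, called its *bag*, and the nodes whose bags contain any given vertex form a subtree. A clique tree can be built in linear time. It has at most $n$ nodes, and $\sum_x|B_x|\le n+|E|\le kn$ (Blair and Peyton 1993).

We give a tree edge $e=xy$ the bag $B_e=B_x\cap B_y$, so that $1\le|B_e|<k$. Nodes and tree edges are both called *items*. The *sign* $\sigma_a$ of an item $a$ is $+1$ for a node and $-1$ for an edge. For any clique $Y$, the items whose bags contain $Y$ form a nonempty subtree.

For a subtree $P$, let $|P|$ be its number of nodes, $V_P$ the union of its bags, and $\mathcal C_P=\mathcal C[V_P]$. Then $P$ is a clique tree of $\mathcal C_P$. If an edge $e$ splits a subtree into $P$ and $Q$, then $V_P\cap V_Q=B_e$, and no vertex of $V_P\setminus B_e$ is adjacent to a vertex of $V_Q\setminus B_e$.

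### Initial Cliques

**Definition 1.** A clique $S$ is *initial* in a MAO if no arrow enters $S$ from outside. An *$S$-extension* is an assignment of parent sets to the vertices outside $S$ that occurs in some MAO in which $S$ is initial. We write $w(S)$ for the number of $S$-extensions of $\mathcal C$, and $w_P(S)$ for that of $\mathcal C_P$.

An $S$-extension combined with any linear order of $S$ is a MAO. Thus $w(S)$ counts the MAOs in which $S$ is initial and ordered in a prescribed way. In particular, $w(\emptyset)=\mu(\mathcal C)$, and $w(\{v\})$ counts the MAOs with source $v$.

We always have $1\le w(S)\le n!$. For the lower bound, root $\mathcal T$ at a bag containing $S$, list $S$, and then list the other vertices as they first appear in a top-down traversal. The earlier neighbors of each vertex lie in one bag, so this order defines a MAO.

## 3 Merging by Separator Size

Our algorithm rests on two identities for $w$. The first can be viewed as an inclusion–exclusion form of Clique-Picking. The second shows that $w$ factorizes across a smallest separator.

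### Two Identities

**Lemma 1.** *Let $S$ be a clique that is initial in a MAO $\mathcal D$. The signs of the items whose bags contain $S$ and are initial in $\mathcal D$ sum to one. Consequently,*

$$w(S)=\sum_{a:\,B_a\supseteq S}\sigma_a\,(|B_a|-|S|)!\;w(B_a).\tag{1}$$

*Proof.* We first show that every real function $f$ on the cliques satisfies

$$\sum_a\sigma_af(B_a)=f(\emptyset)+\sum_{v\in V}\Big(f(\mathrm{pa}(v)\cup\{v\})-f(\mathrm{pa}(v))\Big).\tag{2}$$

By triangularity, the functions $X\mapsto[Y\subseteq X]$, for cliques $Y$, form a basis, so it suffices to check these. The left side is one, since a nonempty subtree has one more node than edges. On the right, only $f(\emptyset)$ contributes if $Y=\emptyset$, and otherwise only the last vertex of $Y$ in $\mathcal D$ contributes. Thus the right side is also one.

Now let $f$ be the indicator of the initial cliques that contain $S$. The clique $\mathrm{pa}(v)\cup\{v\}$ is initial if and only if $\mathrm{pa}(v)$ is. Hence the term of $v$ is one if $\mathrm{pa}(v)$ is initial and $v$ is the last vertex of $S$, and zero otherwise. If $S\ne\emptyset$, its last vertex $v$ has the initial parent set $S\setminus\{v\}$, and $f(\emptyset)=0$. If $S=\emptyset$, only $f(\emptyset)=1$ remains. This proves the first claim.

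Finally, sum the first claim over the $w(S)$ MAOs in which $S$ is initial with a prescribed order. A bag $B_a\supseteq S$ is initial in exactly $(|B_a|-|S|)!\,w(B_a)$ of them. □

**Lemma 2.** *Let an edge with bag $S$ split a subtree $R$ into $P$ and $Q$. Suppose that every edge of $P$ has a bag of size at least $|S|$, and let $X$ be a clique of $\mathcal C_P$ with $|X|\ge|S|$. Then the $X$-extensions of $\mathcal C_R$ are exactly the unions of an $X$-extension of $\mathcal C_P$ and an $S$-extension of $\mathcal C_Q$.*

*Proof.* Take a MAO of $\mathcal C_R$ in which $X$ is initial, and adjacent vertices $v\in S$ and $u\in V_Q\setminus S$. We show that $v\to u$.

Put $Z=S\setminus\{v\}$. Since $|Z|<|S|$, neither $X$ nor any edge bag of $P$ is contained in $Z$. Hence $X\setminus Z$ is nonempty and $\mathcal C_P-Z$ is connected. Take a shortest path in $\mathcal C_P-Z$ from $X\setminus Z$ to $v$, and append $u$. The result is an induced path, because the neighbors of $u$ in $V_P$ lie in $S$, and the path meets $S$ only in $v$. Its first vertex is in $X$ and its second is not, so its first edge points forward. The path rule gives $v\to u$.

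Thus no arrow goes from $V_Q\setminus S$ to $V_P$, and the MAO restricts to extensions of the two stated kinds.

Conversely, take two such extensions and any order of $X$. The first extension gives a MAO of $\mathcal C_P$, which orders $S$. With that order, the second gives a MAO of $\mathcal C_Q$. Their union is acyclic, since no arrow returns from $V_Q\setminus S$ to $V_P$. Every parent set in the union is a parent set in one of the two MAOs, so the union is moral. The clique $X$ is initial in it. □

### The Algorithm

**Definition 2.** An *$s$-piece* is a component of the forest obtained from $\mathcal T$ by deleting the edges whose bags have fewer than $s$ vertices.

The $k$-pieces are single nodes, and $\mathcal T$ is the only $1$-piece. An $s$-piece consists of $(s+1)$-pieces joined by edges with bags of size exactly $s$. For two such pieces $Q\neq P$, let $e(Q,P)$ be the first edge on the path from $Q$ to $P$.

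**Proposition 3.** *Let $P$ be an $(s+1)$-piece inside an $s$-piece $R$, and let $X$ be a clique of $\mathcal C_P$ with $|X|\ge s$. An $X$-extension of $\mathcal C_R$ amounts to independent choices of an $X$-extension of $\mathcal C_P$ and, for each other $(s+1)$-piece $Q\subseteq R$, a $B_{e(Q,P)}$-extension of $\mathcal C_Q$. In particular,*

$$w_R(X)=\pi(P)\,w_P(X),\qquad\text{where }\ \pi(P)=\prod_{Q\ne P}w_Q(B_{e(Q,P)}).\tag{3}$$

*Proof.* The $(s+1)$-pieces in $R$ form a tree. Repeatedly remove a leaf $Q\ne P$ of this tree and apply Lemma 2. All remaining edges have bags of size at least $s$, as the lemma requires. □

The algorithm computes $W_s(a)=w_R(B_a)$ for every item $a$ of every $s$-piece $R$.

**Algorithm *LevelMao*:** $\mathcal C\mapsto\mu(\mathcal C)$

**L1** Build a clique tree, and let $W_k(x)\leftarrow1$ for each node $x$.

**L2** For $s=k-1,\dots,1$:

- For each edge $e$ with $|B_e|=s$ and each of the two $(s+1)$-pieces $P$ that it touches, let
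$$\alpha(P,e)\leftarrow\sum_{a\in P:\,B_a\supseteq B_e}\sigma_a\,(|B_a|-s)!\;W_{s+1}(a).\tag{4}$$
- For each $(s+1)$-piece $P$, let $\pi(P)\leftarrow\prod_{Q\ne P}\alpha(Q,e(Q,P))$, where $Q$ ranges over the $(s+1)$-pieces in the same $s$-piece.
- For each item $a$ of an $(s+1)$-piece $P$, let $W_s(a)\leftarrow\pi(P)W_{s+1}(a)$.
- For each edge $e$ with $|B_e|=s$, let $W_s(e)\leftarrow\pi(P)\alpha(P,e)$, where $P$ is either piece that $e$ touches.

**L3** Output $\sum_a\sigma_a\,|B_a|!\;W_1(a)$.

**Theorem 4.** *LevelMao is correct. Apart from the sums (4), it takes $O(kn)$ operations. With sets stored as bit vectors, it takes $O(n^2)$ operations in total.*

*Proof.* We verify the stated meaning of $W_s$ by downward induction. It is clear for $s=k$. Given $W_{s+1}$, equation (1) for $\mathcal C_P$ yields $\alpha(P,e)=w_P(B_e)$. If $P$ is a whole $s$-piece, its values are rightly left unchanged. Otherwise all its bags have size at least $s$, and (3) gives both updates. Step L3 is (1) with $S=\emptyset$.

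To find all the products $\pi(P)$ of one level, define for pieces $P,P'$ joined by an edge $e$ of that level the message

$$m(P,P')=\alpha(P,e)\prod_{Q\sim P,\ Q\ne P'}m(Q,P),$$

where $\sim$ denotes adjacency of pieces within the $s$-piece. Then $\pi(P)=\prod_{Q\sim P}m(Q,P)$. An upward and a downward pass, with prefix and suffix products at each piece, compute all messages in $O(n)$ multiplications. Every intermediate product divides some $\pi(P)\le n!$. There are fewer than $k$ levels, which gives $O(kn)$ operations.

Over all levels there are fewer than $2n$ sums (4), each with fewer than $2n$ terms. With bit vectors, an inclusion test takes $O(1)$ operations. □

## 4 Summing over Supersets

It remains to evaluate the sums (4) without inspecting all pairs of items. A *record* is a set $X$ with an integer weight. A *query* is a nonempty set $S$, and its *answer* is the total weight of the records with $X\supseteq S$. A *batch* is a list of records and queries, and its *size* is their number. A batch is *flat* if all its sets lie in one universe of at most $k$ elements.

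### From Trees to Flat Batches

Recursion on balanced separators is a standard way to answer queries on a tree decomposition (Cabello and Knauer 2009). On its own it costs a factor $\log n$. We avoid that factor by using it only within clusters of about $2^k$ nodes.

**Lemma 5.** *Consider a tree decomposition with $t$ nodes and bags of size at most $k$. Consider also a batch of size $N$ in which each set is placed at a node whose bag contains it. The batch can be answered by solving flat batches of total size $O(k(t+N))$ and performing $O(k^2(t+N))$ further operations, in which weights are only added.*

*Proof.* Replace nodes of high degree by paths of copies, so that there are $O(t)$ nodes, each of degree at most three. Root the tree at a leaf.

*Small subtrees.* Consider a batch of size $N'$ on a subtree with $t'<2^{k+1}$ nodes. If $t'=1$, the batch is flat. Otherwise delete an edge that leaves at most $3t'/4$ nodes on each side, and let $I$ be the intersection of the bags at its ends. For a query $S$ and a record $X$ on opposite sides, $S\subseteq X$ holds if and only if $S\subseteq I$ and $S\subseteq X\cap I$. Two flat batches on $I$, of total size at most $N'$, therefore account for all such pairs. Recurse on the two sides. The recursion has depth $O(k)$, so it creates flat batches of total size $O(kN')$ and takes $O(k^2(t'+N'))$ further operations.

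*Moving the queries.* For each vertex, find the highest node containing it. Move each query $S$ to the deepest of these nodes among the vertices of $S$. This is the highest node whose bag contains $S$. Every record that contains $S$ is now at the node of $S$ or below it.

*Clusters.* Grow connected clusters bottom-up, and close a cluster as soon as it has at least $2^k$ nodes. Every node has at most two children, so each cluster has fewer than $2^{k+1}$ nodes. There are $O(t/2^k)$ clusters besides the one containing the root.

Process the clusters bottom-up. First answer the queries of the cluster by the method for small subtrees, using the records currently placed in the cluster. Then, unless the cluster contains the root, let $r$ be its top node, $r'$ the parent of $r$, and $I=B_r\cap B_{r'}$. For each $Y\subseteq I$, place at $r'$ a new record $Y$. Its weight is the total weight of the cluster's current records $X$ with $X\cap I=Y$.

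A set placed at or below $r$ meets any bag outside the subtree of $r$ only within $I$. By induction, the new records therefore contribute to every query outside that subtree exactly as much as the original records inside it. A query in a cluster needs only records in that cluster and below it, so its answer is correct.

The total number of new records is $O(2^k\cdot t/2^k)=O(t)$. Summing the bounds for small subtrees over all clusters proves the lemma. □

### Flat Batches

**Definition 3.** An *$(h,\Delta)$-factorization* is a pair of integer matrices $A,A'$, with at most $\Delta$ nonzero entries in each row, such that

$$[S\subseteq X]=\sum_rA(S,r)\,A'(X,r)\qquad\text{for all }S,X\subseteq\{1,\dots,h\}.$$

After complementing $X$, this is a depth-2 linear circuit of degree $\Delta$ for the disjointness matrix. There is a simple $(2,2)$-factorization. Writing sets as pairs of bits, let $r\in\{0,1\}^2$ and

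$$A(S,r)=[r_1=S_1]\,[r_2\ge S_2],\qquad A'(X,r)=[r_1\le X_1]\,[r_2=X_2].$$

Better ones were found by Alman and Li (2025) and Ye (2026a). We use the following result.

**Fact** (Ye 2026b, Thm. 7.7 and Cor. 7.9). *Let $\delta=1.19967\ldots$ be the positive solution of $\delta\tanh\delta=1$. For every $c>\delta$, there is an $(h,\Delta)$-factorization with $\Delta\le c^h$ for some $h$.*

The next lemma is the method of Williams (2024) and Alman and Li (2025) for counting orthogonal vectors, stated with weights.

**Lemma 6.** *Given a fixed $(h,\Delta)$-factorization, a flat batch of size $N$ can be answered in $O(\Delta^{k/h}kN)$ operations.*

*Proof.* Pad the universe and split it into $\ell=\lceil k/h\rceil$ blocks of size $h$. Inclusion holds if and only if it holds in every block, so the $\ell$-th Kronecker powers of $A$ and $A'$ factorize inclusion on the whole universe. Each of their rows has at most $\Delta^\ell$ nonzero entries. Each entry, with its column label, can be generated in $O(k)$ operations.

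Generate these entries for all records and queries, and group them by label using radix sort. For each label $r$ that occurs, add up the record weights multiplied by their entries in column $r$. For each query, add up these totals multiplied by its own entries. □

We can now prove the main result.

**Theorem 7.** *Given a fixed $(h,\Delta)$-factorization, #MAO can be solved in $O(\Delta^{k/h}k^3n)$ operations. In particular, $O(1.2^kn)$ operations suffice. Counts are only added, subtracted, and multiplied, so the algorithm also works modulo any integer.*

*Proof.* Run *LevelMao*. At level $s$, form one batch for each $(s+1)$-piece $P$. Each item $a\in P$ gives a record $B_a$ of weight $\sigma_a(|B_a|-s)!\,W_{s+1}(a)$. Each edge $e$ with $|B_e|=s$ that touches $P$ gives the query $B_e$. A set coming from an edge is placed at an endpoint in $P$. The answers are the sums (4).

The batches of one level have total size $O(n)$. By Lemmas 5 and 6, they take $O(\Delta^{k/h}k^2n)$ operations. There are fewer than $k$ levels, and Theorem 4 bounds the remaining work. All integers have $O(n\log n)$ bits, because the counts are at most $n!$ and the entries of the Kronecker powers have $O(k)$ bits.

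For the numerical bound, apply the Fact with $c=1.1997$ and note that $1.1997^kk^3=O(1.2^k)$. □

**Remark 1** (Elementary version). The $(2,2)$-factorization above gives $O(2^{k/2}k^3n)$ operations without using the Fact.

## 5 Uniform Sampling

Although *LevelMao* subtracts, the values $W_s(x)$ that it stores suffice for exact sampling. We use the forbidden prefixes and the rejection step of Wienöbst, Bannach, and Liśkiewicz (2023), adapted to pieces.

Root $\mathcal T$. A set is *forbidden at* a node $x$ if it is contained in $B_x$ and is the bag of an edge on the path from $x$ to the root. Such a set is contained in all bags between $x$ and that edge. Hence the forbidden sets at $x$ form a chain of proper subsets of $B_x$. For $x$ other than the root, they are the bag of its parent edge and those forbidden sets of its parent that lie in $B_x$. With bit vectors, all chains can be computed in $O(kn)$ operations.

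**Lemma 8.** *Let $P$ be an $(s+1)$-piece, and let $S$ be a clique of size $s$ that is initial in a MAO of $\mathcal C_P$. Exactly one node $x\in P$ has the following properties: $B_x$ contains $S$ and is initial, and no forbidden set at $x$ of size greater than $s$ is a prefix of the order on $B_x$.*

*Proof.* We begin with a claim. If $X\subseteq B_x$ and $Y\subseteq B_y$ are initial and neither contains the other, then some edge between $x$ and $y$ has bag $I=X\cap Y$. Otherwise every edge bag on that path strictly contains $I$, so $\mathcal C_P-I$ has a path from $X\setminus I$ to $Y\setminus I$. A shortest such path is induced. Its first edge points forward and its last edge points backward, contradicting the path rule.

Mark the items of $P$ whose bags contain $S$ and are initial. An intersection of initial sets is initial, so by the claim any two marked nodes are separated by a marked edge. By Lemma 1, there is one more marked node than there are marked edges. Deleting the marked edges therefore leaves exactly one marked node in each component. Thus exactly one marked node has no marked edge on its path to the top of $P$.

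It remains to show that a marked node $x$ has such an edge if and only if some forbidden set of size greater than $s$ is a prefix of $B_x$. Such a prefix is initial and contains $S$, and its edge belongs to $P$, so that edge is marked. Conversely, let $e$ be a marked edge above $x$ in $P$. If $B_e\subseteq B_x$, then $B_e$ is the required prefix. Otherwise $B_e$ and the maximal clique $B_x$ are incomparable. The claim then gives an edge between $x$ and $e$ with bag $B_x\cap B_e$, and this bag is the required prefix. □

**Function *Extend*$(P,S)$**, where $s=|S|$ and $P$ is an $(s+1)$-piece

**E1** Draw a node $x\in P$ with $B_x\supseteq S$, with probability proportional to $(|B_x|-s)!\,W_{s+1}(x)$. Order $B_x$ by putting $S$ first and the rest in uniformly random order. If a forbidden set at $x$ of size greater than $s$ is a prefix, repeat E1.

**E2** Give each vertex of $B_x\setminus S$ its predecessors in $B_x$ as parents.

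**E3** For $t=s+1,\dots,|B_x|-1$, and each $(t+1)$-piece $Q\not\ni x$ inside the $t$-piece containing $x$, call *Extend*$(Q,B_e)$, where $e$ is the first edge from $Q$ towards $x$.

**Theorem 9.** *After one run of LevelMao and $O(kn)$ further operations, each call Extend$(\mathcal T,\emptyset)$ returns a uniformly random MAO in $O(n+|E|)$ expected operations.*

*Proof.* We show by induction on $|P|$ that *Extend*$(P,S)$ draws a uniform $S$-extension of $\mathcal C_P$. Lemma 8 partitions these extensions according to a node $x$ and a permitted order of $B_x\setminus S$. The corresponding class has size $W_{s+1}(x)$, and E1 selects it with probability proportional to that size. The $|B_x|$-piece containing $x$ is the single node $x$. Applying Proposition 3 for $t=s+1,\dots,|B_x|-1$ therefore decomposes the class into the independent choices made in E3.

For the cost, consider a trial of E1 with node $x$. Only forbidden sets that strictly contain $S$ can cause rejection. If there are any, choose $u\notin S$ in the smallest and $v\in B_x$ outside the largest. The trial succeeds whenever $v$ precedes $u$, so it succeeds with probability at least $1/2$ for every $x$.

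A trial takes $O(|P|+|B_x|)$ operations. By the bound on the success probability, the expected cost of E1 is $O(|P|)$ plus a constant times the expected size of the accepted bag. Each node is accepted at most once during a sample, so the accepted bags have total size $O(n+|E|)$.

We store the items of all pieces in advance. Each $t$-piece is then scanned in at most one call, and only if $t\le|B_y|$ for all its nodes $y$. The scans thus cost $O(\sum_y|B_y|)=O(n+|E|)$ in expectation. Step E2 writes each arrow once. □

## 6 Bit Complexity

The numbers $W_s(a)$ can have total length quadratic in $n$ even for fixed $k$. To get near-linear bit complexity we compute ratios of neighboring values instead. In this section, $\tilde O$ hides factors polynomial in $k+\log n$. We use that integer multiplication and greatest common divisors take near-linear time (Schönhage and Strassen 1971; Schönhage 1971).

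The first lemma is a standard form of tree contraction (Miller and Reif 1985).

**Lemma 10.** *Let a rooted tree carry rational numbers $z_a$ and $r_a$ at each node, of total bit length $H$. Define $\mathrm{val}(a)=z_a+\sum_cr_c\,\mathrm{val}(c)$, where $c$ ranges over the children of $a$. The value at the root can be computed, in lowest terms, in $H\log^{O(1)}H$ bit operations.*

*Proof.* Let $H_a$ be the total length of the labels in the subtree of $a$. The product of their denominators is a denominator of $\mathrm{val}(a)$, and so $\mathrm{val}(a)$ has $O(H_a)$ bits in lowest terms.

Partition the tree into paths by joining each inner node to a child with a largest subtree, and process the paths bottom-up. The value at the top $a$ of a path is a composition of maps $y\mapsto ry$, $y\mapsto y+z$, and $y\mapsto y+r_c\,\mathrm{val}(c)$, where each $c$ is an already evaluated child off the path. Write these maps as $2\times2$ integer matrices, which have total length $O(H_a)$. Multiply them in balanced order and reduce the result. This takes $H_a\log^{O(1)}H$ bit operations, and each node lies below $O(\log H)$ path tops. □

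Let $S$ be the bag of some edge. Deleting the edges with bag exactly $S$ splits the subtree of nodes containing $S$ into *$S$-flowers*; the term is from Wienöbst, Bannach, and Liśkiewicz (2021). An *incidence* is a pair $(x,e)$ of an edge $e$ and one of its endpoints $x$. Let $F(x,e)$ be the $B_e$-flower containing $x$, and put

$$\rho(x,e)=w(B_e)/w(B_x).$$

**Lemma 11.** *In $\tilde O(2^kn)$ bit operations we can find a clique tree, together with all its flowers, in which every $S$-flower meets at most two edges with bag $S$.*

*Proof.* Two nodes belong to the same $S$-flower if and only if they are linked by a sequence of maximal cliques whose consecutive intersections strictly contain $S$. Thus the node sets of the flowers do not depend on the clique tree.

For each $S$ in turn, remove the edges with bag $S$, choose one node in each $S$-flower, and join the chosen nodes into a path. The removal leaves exactly one $S$-flower in each component, so the result is a tree. The new edges have bag $S$ and are as many as the removed ones. For every vertex, the nodes containing it therefore still span one edge fewer than their number, and so they are connected. Hence we again have a clique tree.

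To find the flowers, before and after the changes, list all pairs $(Y,a)$ with $Y\subseteq B_a$ and sort them by $Y$. □

**Lemma 12.** *For every incidence $(x,e)$, with $F=F(x,e)$,*

$$\rho(x,e)=\sum_{a\in F}\sigma_a\,(|B_a|-|B_e|)!\;\frac{w(B_a)}{w(B_x)}=\frac{w_F(B_e)}{w_F(B_x)}.\tag{5}$$

*Moreover, if $\mathcal T$ is rooted at $r$ and $e_x$ denotes the parent edge of $x$, then*

$$w(B_r)=\prod_{x\ne r}\rho(x,e_x).\tag{6}$$

*Proof.* Let $s=|B_e|$, and let $P$ be the $(s+1)$-piece containing $x$. From level $s$ onwards, *LevelMao* scales $\alpha(P,e)$ and all values in $P$ by common factors. Hence

$$\rho(x,e)=\frac{\alpha(P,e)}{W_{s+1}(x)},\qquad\frac{w(B_a)}{w(B_x)}=\frac{W_{s+1}(a)}{W_{s+1}(x)}\quad(a\in P).\tag{7}$$

The items of $P$ whose bags contain $B_e$ are exactly those of $F$. Thus (4) gives the first equality in (5).

Each quotient $w(B_a)/w(B_x)$ telescopes along the path from $x$ to $a$ into factors $\rho(x',e')^{\pm1}$ with $e'\in F$. For these incidences, $B_{e'}\supsetneq B_e$ and $F(x',e')\subseteq F$. The first equality in (5) is therefore a recurrence that determines all ratios inside $F$ from $F$ alone. The same recurrence holds for the graph $\mathcal C_F$, so these ratios are the same in $\mathcal C_F$ as in $\mathcal C$. Equation (1) for $\mathcal C_F$ now gives the second equality.

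For (6), we show by downward induction on $s$ that the top node $y$ of an $s$-piece $R$ satisfies $W_s(y)=\prod_{x\in R,\,x\ne y}\rho(x,e_x)$. This is trivial for $s=k$. In general, $W_s(y)$ is $W_{s+1}(y)$ times one factor $\alpha(Q,e_x)$ for each $(s+1)$-piece $Q\subseteq R$ not containing $y$, where $x$ is the top node of $Q$. By (7), that factor equals $\rho(x,e_x)W_{s+1}(x)$. The induction hypothesis completes the step, and $s=1$ gives (6). □

**Theorem 13.** *#MAO can be solved in $3^kn\,(k+\log n)^{O(1)}$ bit operations.*

*Proof.* Use the clique tree of Lemma 11. The graph $\mathcal C_F$ has at most $k|F|$ vertices, so by (5) the reduced fraction $\rho(x,e)$ has $\tilde O(|F(x,e)|)$ bits. A node lies in an $S$-flower for at most $2^k$ sets $S$, and each flower serves at most two incidences. Hence

$$\sum_{(x,e)}|F(x,e)|\le2\cdot2^kn.$$

Compute the ratios in decreasing order of $|B_e|$. To evaluate the sum in (5), apply Lemma 10 to the tree of items of $F(x,e)$, rooted at $x$. Its labels are signed factorials and ratios $\rho(x',e')^{\pm1}$ that are already known. The cost is

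$$\tilde O\Big(|F(x,e)|+\sum_{(x',e'):\ e'\in F(x,e)}|F(x',e')|\Big).$$

Summed over $(x,e)$, the second term counts triples consisting of $(x,e)$, $(x',e')$, and a node $y\in F(x',e')\subseteq F(x,e)$. For fixed $y$, there are at most $3^k$ choices of $B_e\subsetneq B_{e'}\subseteq B_y$. These sets and $y$ determine both flowers, and each flower serves at most two incidences. Thus there are at most $4\cdot3^kn$ triples.

Finally, by (1),

$$\mu(\mathcal C)=w(B_r)\sum_a\sigma_a\,|B_a|!\;\frac{w(B_a)}{w(B_r)}.$$

Compute the first factor from (6) by balanced multiplication, and the second by Lemma 10. Both have inputs of total length $\tilde O(2^kn)$. □

## 7 Relation to Orthogonal Vectors

The use of tools for orthogonal vectors in Section 4 is not an accident of our method. Consider the following two problems.

**All-#OV**
*Input:* Two lists of vectors in $\{0,1\}^d$, with $N$ vectors in total.
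*Output:* For each vector in the first list, the number of vectors in the second list orthogonal to it.

**Source-#MAO**
*Input:* A UCCG and an integer $M\ge2$.
*Output:* For each vertex $v$, the number of MAOs with source $v$, modulo $M$.

A problem on vectors *admits base $c$* if it can be solved in $c^dN(d+\log N)^{O(1)}$ bit operations. For a modular problem on UCCGs, the corresponding bound is $c^kn(k+\log n+\log M)^{O(1)}$. The proof below encodes sets as neighborhoods in a split graph, a common device in quadratic-time hardness proofs (Borassi, Crescenzi, and Habib 2016).

**Theorem 14.** *For every $c\ge1$, Source-#MAO admits base $c$ if and only if All-#OV does. Furthermore, if computing $\mu(\mathcal C)$ modulo $M$ admits base $c$, then so does counting all orthogonal pairs between two lists.*

*Proof.* By complementing the second list, we may replace orthogonality by inclusion.

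Suppose that All-#OV admits base $c$. A flat batch with weights modulo $M$ is answered by one call to it for each bit position of the weights. Run *LevelMao* modulo $M$, using Lemma 5 and these calls for the sums (4). This gives $w(B_a)$ modulo $M$ for all items, and (1) then gives all $w(\{v\})$ in $O(kn)$ modular operations.

For the other direction, take lists $\mathcal S$ and $\mathcal X$ of subsets of $\{1,\dots,d\}$. Let $y_S$ be the number of entries of $\mathcal X$ that contain $S$. Splitting into at most $(d+1)^2$ instances, we may assume that all sets in $\mathcal S$ have size $i$ and all sets in $\mathcal X$ have size $j$. The cases $i=0$ and $i\ge j$ are trivial or solved by sorting, so assume $1\le i<j$.

Put $k=d+1$. Start with the clique $K=\{1,\dots,k\}$, and for each entry $Y$ of either list add a vertex $v_Y$ with neighborhood $Y$. This is a UCCG with $N+k$ vertices and largest clique size $k$. The star with center $K$ and leaves $Y\cup\{v_Y\}$ is a clique tree.

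In *LevelMao*, every leaf contributes $\alpha=1$, so the piece containing $K$ always has $\pi=1$. Levels $j$ and $i$ give $w(K)=1$ and

$$w(X\cup\{v_X\})=w(X)=(k-j)!\qquad(X\in\mathcal X),$$

$$w(S\cup\{v_S\})=w(S)=(k-i)!+\lambda y_S\qquad(S\in\mathcal S),$$

where $\lambda=(j-i)\,(j-i)!\,(k-j)!$. By (1),

$$w(\{v_S\})=i!\,\big((k-i)!+\lambda y_S\big),$$

$$\mu(\mathcal C)=k!+|\mathcal X|\,j\cdot j!\,(k-j)!+i\cdot i!\sum_{S\in\mathcal S}\big((k-i)!+\lambda y_S\big).$$

The coefficients of $y_S$ are invertible modulo any prime greater than $\max(N,k)$. A sieve finds two such primes of size $O(\max(N,k))$. With one of them as the modulus, the first formula determines every $y_S\le N$. With both, the second formula and the Chinese remainder theorem determine $\sum_Sy_S\le N^2$. □

The *Orthogonal Vectors Conjecture* asserts that for every $\varepsilon>0$ there is a constant $C$ such that detecting an orthogonal pair in dimension $C\log N$ is impossible in $O(N^{2-\varepsilon})$ time.

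**Corollary 15.** *If the Orthogonal Vectors Conjecture holds, then for no $\varepsilon>0$ can #MAO be solved in $2^{o(k)}n^{2-\varepsilon}$ bit operations.*

*Proof.* For $d=C\log N$, the construction above has $k=O(\log N)$ and $n=O(N)$. Such an algorithm would count the orthogonal pairs in $N^{2-\varepsilon+o(1)}$ time for every $C$, where we may assume $\varepsilon<1$. □

## 8 Concluding Remarks

We have reduced the dependence on clique size in linear-time counting of Markov equivalent DAGs from $k!\,2^kk^2$ to $1.2^k$ arithmetic operations per vertex, while keeping linear-time sampling. Merging the clique tree by separator size removes the linear orders from the computation and leaves only sums over supersets.

We do not claim that the base $1.2$ is optimal. Theorem 7 benefits from any better factorization, and Theorem 14 shows that, for the modular problem with all sources, progress on the base is equivalent to progress on All-#OV. For the exact count in the bit model, Corollary 15 conditionally rules out a subexponential dependence on $k$, but our base there is $3$. Can it be brought down to the base for arithmetic operations?

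We have not run experiments. The constant hidden in $O(1.2^kn)$ depends on the block size of Ye's factorization and may be very large. The quadratic version of *LevelMao* and the elementary version in Remark 1 are the natural candidates for implementation.
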